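\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Real}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\CalG}{\mathcal G}
\newcommand{\CalS}{\mathcal S}
\newcommand{\CalT}{\mathcal T}
\newcommand{\CalI}{\mathcal I}
\newcommand{\CalO}{\mathcal O}

\title{Back-fitting and Kernel Multigrid:\\ Convergence Rates via Elementary Matrix Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
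\maketitle

\begin{abstract}
The posterior mean of an additive Gaussian Process (GP) is often computed by Back-fitting. Zou and Ding gave two theorems about this computation. The error of Back-fitting on $n$ observations decays no faster than $(1-\CalO(1/n))^t$, while their Kernel Multigrid (KMG) algorithm, which adds a sparse GP correction, contracts at a rate independent of $n$. We give short, self-contained proofs of both. The lower bound comes from comparing a trace with a determinant. It uses no Kernel Packets, holds for every design, and gains a factor $\sqrt n$. The KMG bound comes from one identity: after a Back-fitting sweep, the error equals a coarse vector plus the Nystr\"om error matrix applied to a bounded vector. The same identity gives convergence in $\CalO(\log n)$ iterations with no restricted isometry condition.
\end{abstract}

\section{Introduction}

An additive Gaussian Process (GP) models a function of $D$ variables as a sum of independent one-dimensional GPs. Given $n$ observations, the posterior means of the components solve a linear system of size $Dn$. Bayesian Back-fitting \citep{ht} solves this system by refitting one component at a time.

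\citet{zd} gave a pair of main results on the speed of this iteration. The first is a lower bound $(1-\CalO(\frac1{\lambda n}))^t$ for the expected error after $t$ sweeps on a Latin Hypercube design, where $\lambda$ is the noise precision. Their argument constructs Kernel Packet factorizations of Mat\'ern matrices by repeated convolution and estimates their row sums. The second is a geometric upper bound for Kernel Multigrid (KMG), in which every sweep is followed by a sparse Gaussian Process Regression (GPR) on the residual. That argument combines sampling, Gagliardo--Nirenberg and restricted isometry inequalities with pointwise estimates of a posterior covariance. We know of no other proofs of these results.

We prove both theorems without this machinery. The kernels enter through three elementary Fourier estimates, all proved below. The rest is linear algebra at the level of Schur's triangularization and Hadamard's determinant inequality. Theorem~\ref{thm:lower} is the lower bound, for arbitrary designs and with a prefactor $\sqrt n$. Theorem~\ref{thm:kmg} is the KMG bound, with the original conclusion under a weaker hypothesis. Remarks~\ref{rem:lower} and~\ref{rem:kappa} compare our statements with the originals.

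\subsection{Literature Review}

\citet{bht} analyzed Back-fitting as a block Gauss--Seidel method and identified the role of functions shared by several components. \citet{ak} treated it as a sequence of orthogonal projections, a view we use in Lemma~\ref{lem:smooth}. For crossed random effects, \citet{prz} and \citet{gho} traced slow convergence to the global mean. The idea of testing on constant vectors for additive GPs is due to \citet{zd}.

For the balanced designs of \citet{prz}, the averages evolve autonomously and their rate can be computed exactly. For GPs the constants are only approximately invariant, and the iteration matrix is not symmetric. \citet{sy} discuss the difficulties that non-symmetry causes for lower bounds. Our way around them is modeled on the determinant proof of Lidskii's trace theorem \citep[Chapter~3]{simon}. The determinant that appears is the GP information gain, whose sublinear growth is familiar from \citet{skks}.

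Splitting a two-grid analysis into a smoothing property and an approximation property is classical \citep{hack}, as is the use of the energy norm \citep{fvz}. Our approximation lemma is a one-dimensional case of known scattered data estimates \citep{ws,nww}. We prove it by their method of local polynomial reproduction.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:lower} presents the lower bound and Section~\ref{sec:kmg} the analysis of KMG. Section~\ref{sec:end} concludes. The appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\preceq$ for the positive semidefinite order, and $\one$ for a vector of ones.

\subsection{Additive GPs}

Let $\CalG_1,\dots,\CalG_D$ be independent centered real GPs with kernels $k_1,\dots,k_D$.

\begin{assumption}\label{ass}
Each kernel has the form $k_d(x,x')=\int_\Real e^{\mathrm i\omega(x-x')}p_d(\omega)\,d\omega$, where
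\[
C_1(1+\omega^2)^{-s'}\le p_d(\omega)\le C_2(1+\omega^2)^{-s}
\]
for some $C_1,C_2>0$ and $s'\ge s>1/2$.
\end{assumption}

This assumption is in force throughout. That of \citet{zd} is the case $s'=s$. A \emph{kernel constant} is a positive number depending only on $C_1,C_2,s,s'$. An example is $k_0=C_2\int(1+\omega^2)^{-s}d\omega$, which bounds $k_d(x,x)$.

A \emph{design} consists of $n$ points of $[0,1]^D$ such that, for each $d$, the list $X_d$ of their $d$-th coordinates has no repetitions. This is exactly the condition for $K_d=k_d(X_d,X_d)$ to be invertible. In a Latin Hypercube design (LHD), each $X_d$ is a permutation of $(1/n,2/n,\dots,1)$. We observe $Y=\sum_d\CalG_d(X_d)+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\lambda^{-1}I_n)$. Put
\[
K=\diag[K_1,\dots,K_D],\qquad S=[I_n;\dots;I_n]\in\Real^{Dn\times n},\qquad A=\lambda^{-1}K^{-1}+SS^\T .
\]
The posterior mean of $[\CalG_1(X_1);\dots;\CalG_D(X_D)]$ is $u^*=A^{-1}SY$. The \emph{energy norm} of $v=[v_1;\dots;v_D]$ is given by
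\[
\|v\|_A^2=v^\T Av=\lambda^{-1}\sum_d v_d^\T K_d^{-1}v_d+\Big\|\sum_d v_d\Big\|^2 .
\]
We will often use
\begin{equation}\label{eq:basic}
A^{-1}\preceq\lambda K,\qquad \|K_d\|\le\tr K_d\le k_0n .
\end{equation}

\subsection{Bayesian Back-fitting}

Starting from $u^{(0)}=0$, the $t$-th sweep of Back-fitting computes, for $d=1,\dots,D$,
\[
u_d^{(t)}=[\lambda^{-1}K_d^{-1}+I]^{-1}\Big(Y-\sum_{j<d}u_j^{(t)}-\sum_{j>d}u_j^{(t-1)}\Big).
\]
Let $L$ be the strictly lower block triangular part of $SS^\T$, and let $\Delta=\lambda^{-1}K^{-1}+I$. Then $SS^\T=I+L+L^\T$, $A=\Delta+L+L^\T$ and $\|L\|\le D$. The error $e^{(t)}=u^{(t)}-u^*$ satisfies $e^{(t)}=\CalS e^{(t-1)}$ with $\CalS=-(\Delta+L)^{-1}L^\T$. Equivalently,
\begin{equation}\label{eq:error}
Ae^{(t)}=L^\T\big(e^{(t)}-e^{(t-1)}\big),\qquad Ae^{(0)}=-SY .
\end{equation}
If $D=1$, one sweep is exact, so there is no lower bound and the KMG theorem is trivial. We therefore assume $D\ge2$.

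\section{Back-fitting Convergence Lower Bound}\label{sec:lower}

We state the lower bound and then its two ingredients. The proofs are in Appendix~\ref{app:lower}.

\subsection{Proof Overview}

We study the matrix
\[
B=-A^{-1}L .
\]
By \eqref{eq:error}, an eigenvalue $b$ of $B$ gives a linear functional of the error that is multiplied by $b/(1+b)$ in each sweep. So we need an eigenvalue of size $\lambda n$. Moving a constant from one component to another costs very little energy, and this makes $\tr B$ of order $D\lambda n$. If all eigenvalues were much smaller than $\lambda n$, then $\log|\det(I+\zeta B)|$ would grow like $\zeta\tr B$ over a long range of $\zeta$. But it is bounded by an information gain, which grows sublinearly.

\begin{theorem}\label{thm:lower}
There are a kernel constant $C$, and a constant $c>0$ depending only on $D$ and kernel constants, with the following property. For every design, every $\lambda$ with $\lambda n\ge C$ and every $t\ge0$, the Back-fitting iterates satisfy
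\[
\E\big\|u^{(t)}-[K^{-1}+\lambda SS^\T]^{-1}\lambda SY\big\|
\ \ge\ c\sqrt n\Big(1+\frac C{\lambda n}\Big)^{-t}
\ \ge\ c\sqrt n\Big(1-\frac C{\lambda n}\Big)^{t}.
\]
\end{theorem}

The bound is uniform in the design, so it also holds for a random LHD. It shows that an expected error of at most $1$ requires $t\ge C^{-1}\lambda n\log(c\sqrt n)$. For fixed $\lambda$ and $D$, this is of order $n\log n$.

\begin{remark}\label{rem:lower}
The rate $1-\CalO(\frac1{\lambda n})$ is the one in the proof of \citet{zd}, and it is the form announced in their abstract. Their displayed statement suppresses the constant $C$, which cannot be set to $1$. Indeed, for $D=2$ and $k_d(x,x)=1$, each matrix $[\lambda^{-1}K_d^{-1}+I]^{-1}$ has norm at most $(1+\frac1{\lambda n})^{-1}$. As $t\to\infty$ the error is then $\CalO((1+\frac1{\lambda n})^{-2t})$, which is $o((1-\frac1{\lambda n})^t)$ when $\lambda n\ge2$.
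\end{remark}

\subsection{Global Feature for General Kernels}

Part (a) of the next proposition replaces the Kernel Packet construction. It says only that constants have finite norm in the reproducing kernel Hilbert space on $[0,1]$. Part (b) is the sublinearity of the information gain.

\begin{proposition}\label{prop:kernel}
There are kernel constants $\beta$ and $\tau$ such that, for each $d$:
\begin{itemize}
\item[(a)] $\one^\T k_d(Z,Z)^{-1}\one\le\beta$ for every finite set $Z\subset[0,1]$;
\item[(b)] $\log\det(I+\tau K_d/n)\le\tau/(16\beta)$ for every design.
\end{itemize}
\end{proposition}

\subsection{From the Global Feature to a Slow Mode}

\citet{zd} infer a large eigenvalue of $\CalS$ from a large Rayleigh quotient. For a non-symmetric matrix this step needs justification, since a long nilpotent Jordan block has Rayleigh quotients near $1$. The following proposition supplies the eigenvalue.

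\begin{proposition}\label{prop:slow}
There is a kernel constant $C$ such that, whenever $\lambda n\ge C$, the matrix $B$ has an eigenvalue $b\in\mathbb C$ with $|b|\ge\lambda n/C$.
\end{proposition}

\section{Kernel Multigrid for Back-fitting}\label{sec:kmg}

We now consider $Au=v$ with an arbitrary right-hand side and an arbitrary initial guess. The proofs are in Appendices~\ref{app:approx} and~\ref{app:kmg}.

\subsection{Sparse Gaussian Process Regression}

For each $d$, choose a set $U_d\subset X_d$ of $m$ inducing points. Let $h$ be such that every point of $[0,1]$ is within distance $h$ of each $U_d$. In particular, $2mh\ge1$. The Nystr\"om approximation of $K_d$ and its error are
\[
Q_d=k_d(X_d,U_d)\,k_d(U_d,U_d)^{-1}k_d(U_d,X_d),\qquad E_d=K_d-Q_d .
\]
Thus $E_d$ is the conditional covariance of $\CalG_d(X_d)$ given $\CalG_d(U_d)$. Since $U_d\subset X_d$, we have $k_d(U_d,X_d)K_d^{-1}k_d(X_d,U_d)=k_d(U_d,U_d)$. Hence $Q_dK_d^{-1}Q_d=Q_d$, and so
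\begin{equation}\label{eq:idem}
E_dK_d^{-1}E_d=E_d .
\end{equation}

\begin{lemma}[Approximation Property]\label{lem:approx}
There is a kernel constant $C_0$ such that $\|E_d\|\le C_0nh^{2s-1}$. If every closed interval of length $h$ contains at most $N$ points of $X_d$, then $\|E_d\|\le C_0Nh^{2s-1}$.
\end{lemma}

The second assertion is used only for Corollary~\ref{cor}.

\subsection{Kernel Multigrid}

Let $P$ be block diagonal with blocks $k_d(X_d,U_d)k_d(U_d,U_d)^{-1}$, and call its range $V$ the \emph{coarse space}. One iteration of KMG consists of two steps:
\begin{enumerate}
\item a Back-fitting sweep, $u\leftarrow(\Delta+L)^{-1}(v-L^\T u)$;
\item a sparse GPR correction, $u\leftarrow u+P(P^\T AP)^{-1}P^\T(v-Au)$.
\end{enumerate}
This is Algorithm~3 of \citet{zd}, where $P^\T AP$ is written as $\lambda^{-1}K_{m,m}^{-1}+\Sigma_{m,m}$. The error $e^{(t)}=u^{(t)}-A^{-1}v$ now satisfies $e^{(t)}=\CalT\CalS e^{(t-1)}$, where $I-\CalT=P(P^\T AP)^{-1}P^\T A$ is the orthogonal projection onto $V$ in the energy norm.

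\subsection{Convergence Analysis}

Our smoothing property keeps the exact form of the error after a sweep, and not just its norm.

\begin{lemma}[Smoothing Property]\label{lem:smooth}
For every $e\in\Real^{Dn}$ there are $r_1,\dots,r_D\in\Real^n$ with
\[
(\CalS e)_d=-\lambda K_dr_d,\qquad \|r_d\|\le\min\big\{\|e\|_A,\ 2\sqrt D\,\|e\|\big\}.
\]
\end{lemma}

Now write $K_dr_d=Q_dr_d+E_dr_d$. The correction removes the first term exactly, and the second is small by Lemma~\ref{lem:approx}.

To state the result in its original form, let $\kappa_n$ and $\kappa_m$ be the largest numbers in $(0,1]$ such that
\begin{equation}\label{eq:kappa}
\begin{aligned}
\kappa_n\|w\|^2&\le\Big\|\sum_dw_d\Big\|^2+\lambda^{-1}\sum_dw_d^\T K_d^{-1}w_d&&\text{for all }w\in V,\\
\kappa_m\|w\|^2&\le\Big\|\sum_dw_d\Big\|^2+\lambda^{-1}\sum_dw_d^\T k_d(U_d,U_d)^{-1}w_d&&\text{for all }w\in\Real^{Dm}.
\end{aligned}
\end{equation}

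\begin{theorem}\label{thm:kmg}
There is a kernel constant $C^*$ with the following property. For any design and any $\delta>0$, if the inducing points satisfy
\begin{equation}\label{eq:cond}
C^*\sqrt{\lambda n}\,D\Big[\frac{h^s}{\sqrt{\lambda\kappa_n\kappa_m}}+\sqrt{\lambda n}\,h^{2s}\Big]\le1-\delta,
\end{equation}
then the KMG errors satisfy $\|e^{(t)}\|\le(1-\delta)^t\|e^{(0)}\|$ for every initial guess and every $t\geq 1$. The second term in the brackets may be omitted.
\end{theorem}

\begin{remark}\label{rem:kappa}
\citet{zd} impose \eqref{eq:cond} with restricted isometry constants $\kappa_n^*,\kappa_m^*\le1$, which satisfy \eqref{eq:kappa} without the $\lambda^{-1}$ terms. Thus $\kappa_n^*\le\kappa_n$ and $\kappa_m^*\le\kappa_m$, and Theorem~\ref{thm:kmg} contains their theorem, with $C^*$ independent of $n,m,D,\lambda$. The $\lambda^{-1}$ terms matter. The vector $[\one;-\one;0;\dots;0]$ shows that $\kappa_n^*$ and $\kappa_m^*$, as defined there, vanish for $D\ge2$, whereas $\kappa_n$ and $\kappa_m$ are always positive.
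\end{remark}

The constants $\kappa_n$ and $\kappa_m$ can still be small. They are not needed, however, for the conclusion that about $n^{1/(2s)}$ inducing points give convergence in $\CalO(\log n)$ iterations.

\begin{corollary}\label{cor}
Let $m\ge(8C_0D\lambda n)^{1/(2s)}$. Suppose that each $X_d$ lies in $(0,1]$ and has between $1$ and $2n/m$ points in every interval $(\frac{j-1}m,\frac jm]$, $j=1,\dots,m$. This holds for every LHD with $n\ge m$. Form $U_d$ by taking one point from each interval. Then, for $t\ge1$,
\[
\|e^{(t)}\|_A\le(3/4)^{t/2}\|e^{(0)}\|_A,\qquad
\|e^{(t)}\|\le2\sqrt{k_0D\lambda n}\;(3/4)^{t/2}\|e^{(0)}\|.
\]
\end{corollary}

\section{Conclusions and Discussion}\label{sec:end}

Back-fitting is slow because all components can represent a constant at bounded cost. KMG is fast because the error surviving an iteration factors through the Nystr\"om error. Neither fact depends on Kernel Packets, which remain useful for carrying out each iteration cheaply. We have not tried to optimize constants. In particular, the rate constant $C$ in Theorem~\ref{thm:lower} does not depend on $D$, but our prefactor $c$ decays exponentially in $D$, and we do not know its true dependence.

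\appendix

\section{Proof of Lower Bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
(a) Fix a smooth compactly supported function equal to $1$ on $[0,1]$, and write it as $\int e^{\mathrm i\omega x}\phi(\omega)\,d\omega$ with $\phi$ rapidly decreasing. Let $\beta=C_1^{-1}\int|\phi|^2(1+\omega^2)^{s'}d\omega$. For $Z=\{z_j\}$ and any real vector $a$, Cauchy--Schwarz gives
\[
(a^\T\one)^2=\Big|\int\phi(\omega)\sum_ja_je^{\mathrm i\omega z_j}\,d\omega\Big|^2
\le\beta\int\Big|\sum_ja_je^{\mathrm i\omega z_j}\Big|^2p_d(\omega)\,d\omega=\beta\,a^\T k_d(Z,Z)a .
\]
Take $a=k_d(Z,Z)^{-1}\one$.

(b) Condition $\CalG_d(X_d)$ on the $M$ values $\CalG_d(j/M)$, $j=1,\dots,M$. This writes $K_d=Q+R$ with $Q,R\succeq0$, where $Q$ has rank at most $M$ and $R$ is the conditional covariance. Each diagonal entry of $R$ is at most the variance of an increment of $\CalG_d$ over a distance at most $1/M$. It is therefore at most
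\[
\epsilon_M=C_2\int\min\{4,\omega^2/M^2\}(1+\omega^2)^{-s}d\omega,
\]
which tends to $0$ as $M\to\infty$. By concavity of $\log\det$ and \eqref{eq:basic},
\[
\log\det(I+\tau K_d/n)\le\log\det(I+\tau Q/n)+\tau\tr R/n\le M\log(1+k_0\tau)+\epsilon_M\tau .
\]
Choose $M$ with $\epsilon_M\le1/(32\beta)$, and then $\tau>0$ with $M\log(1+k_0\tau)\le\tau/(32\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Let $C=\max\{4\beta,\,2\tau,\,16\beta k_0\tau\}$ and $\zeta=\tau/(\lambda n)\le1$. Let $b_1,\dots,b_{Dn}$ be the eigenvalues of $B$, with real parts $\alpha_j$.

\textbf{The trace.} Let $\theta_j>0$ be the eigenvalues of $A^{-1}\Delta$. For $w=[a_1\one;\dots;a_D\one]$ with $\sum_da_d=0$, Proposition~\ref{prop:kernel}(a) gives
\[
w^\T Aw\le\frac\beta{\lambda n}\|w\|^2\le\frac\beta{\lambda n}w^\T\Delta w .
\]
By the min-max principle, at least $D-1$ of the $\theta_j$ are at least $\lambda n/\beta\ge4$. Now $2\tr B=\tr A^{-1}(\Delta-A)=\sum_j(\theta_j-1)$. Also $\sum_j\theta_j^{-1}=\tr\Delta^{-1}A=Dn$, because $\Delta$ is the block diagonal of $A$. Hence
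\begin{equation}\label{eq:trace}
\sum_j\alpha_j=\frac12\sum_j\big(\theta_j+\theta_j^{-1}-2\big)\ge\frac{D-1}2\cdot\frac{\lambda n}{2\beta}\ge\frac{D\lambda n}{8\beta},
\end{equation}
since every term of the middle sum is nonnegative.

Next, triangularize $B$ in a complex basis $(z_j)$ that is orthonormal for the energy inner product. Then $b_j=z_j^*ABz_j=-z_j^*Lz_j$, so $2\alpha_j=z_j^*(I-SS^\T)z_j$. Since $\sum_jz_jz_j^*=A^{-1}$, \eqref{eq:basic} gives
\begin{equation}\label{eq:abs}
\sum_j|\alpha_j|\le\tfrac12\tr\big[(I+SS^\T)\lambda K\big]=\lambda\tr K\le Dk_0\lambda n .
\end{equation}

\textbf{The determinant.} Put $W=(\lambda K)^{1/2}$, $\Sigma=WSS^\T W$ and $H=I+\zeta W(I+L^\T)W$. Then
\[
WAW=I+\Sigma,\qquad W(A-\zeta L)W=H+(1-\zeta)\Sigma .
\]
The matrix $H$ is block triangular, with $\det H=\det(I+\tau K/n)$. Moreover $H+H^\T=2I+\zeta W(I+SS^\T)W\succeq2I$, so $J=(1-\zeta)H^{-1}$ has norm at most $1$. In an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\sigma_j\ge0$, the $j$-th column of $I+J\Sigma$ has length at most $1+\sigma_j$. A determinant is bounded in modulus by the product of the lengths of its columns (Hadamard's inequality). With Proposition~\ref{prop:kernel}(b), this gives
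\begin{equation}\label{eq:det}
|\det(I+\zeta B)|=\det H\cdot\frac{|\det(I+J\Sigma)|}{\det(I+\Sigma)}\le\det H\le\exp\frac{D\tau}{16\beta}.
\end{equation}

\textbf{The comparison.} Suppose that $|b_j|<\lambda n/C$ for all $j$. Then $\max_j|\zeta\alpha_j|<\min\{\frac12,\frac1{16\beta k_0}\}$, and so $\log|1+\zeta b_j|\ge\log(1+\zeta\alpha_j)\ge\zeta\alpha_j-(\zeta\alpha_j)^2$. Summing and using \eqref{eq:trace} and \eqref{eq:abs},
\[
\log|\det(I+\zeta B)|>\frac{D\tau}{8\beta}-\frac{Dk_0\tau}{16\beta k_0}=\frac{D\tau}{16\beta}.
\]
This contradicts \eqref{eq:det}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $b$ from Proposition~\ref{prop:slow} and a unit vector $z\in\mathbb C^{Dn}$ with $Lz=-bAz$. Neither depends on $Y$. Put $\xi_t=z^\T Ae^{(t)}$, with no complex conjugation. By \eqref{eq:error}, $\xi_t=-b(\xi_t-\xi_{t-1})$, so $\xi_0=(1+1/b)^t\xi_t$. Since $\|Az\|=\|Lz\|/|b|\le CD/(\lambda n)$,
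\begin{equation}\label{eq:mode}
\|e^{(t)}\|\ge\frac{|\xi_t|}{\|Az\|}\ge\frac{\lambda n}{CD}\Big(1+\frac C{\lambda n}\Big)^{-t}|\xi_0| .
\end{equation}

It remains to bound $\xi_0=-y^\T Y$ from below, where $y=S^\T z$. Multiplying $Az+Lz/b=0$ by $\lambda K$ gives
\[
(I+F)z=-\lambda KSy,\qquad F=\lambda KL/b .
\]
Here $F$ is strictly block triangular, so $F^D=0$, and $\|F\|\le CDk_0$. Thus $\|(I+F)^{-1}\|\le\Gamma:=(1+CDk_0)^{D-1}$, and therefore $\|KSy\|\ge1/(\lambda\Gamma)$. The covariance of $Y$ dominates $S^\T KS$, so
\[
\E|\xi_0|^2\ge\|K^{1/2}Sy\|^2\ge\frac{\|KSy\|^2}{k_0n}\ge\frac1{\lambda^2\Gamma^2k_0n}.
\]
The real and imaginary parts of $\xi_0$ are centered Gaussians, and one of them has variance at least $\frac12\E|\xi_0|^2$. Hence $\E|\xi_0|\ge(\E|\xi_0|^2/\pi)^{1/2}$. Taking expectations in \eqref{eq:mode} proves the theorem with $c=1/(CD\Gamma\sqrt{\pi k_0})$.
\end{proof}

\section{Approximation Property of Sparse GPR}\label{app:approx}

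\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Write $X_d=\{x_i\}$ and $\ell=\lfloor s\rfloor+1$. The symbol $\lesssim$ hides kernel constants. If $h>1/(3\ell)$, then $n\le3\ell N$, and both assertions follow from $\|E_d\|\le k_0n$. So let $h\le1/(3\ell)$.

Place each $x_i$ in a closed interval $J_i\subset[0,1]$ of length $3\ell h$. Every closed subinterval of length $2h$ meets $U_d$, so $J_i$ contains $\ell$ inducing points $u_{ij}$ at mutual distances at least $h$. Their Lagrange interpolation weights $w_{ij}$ at $x_i$ satisfy $|w_{ij}|\le(3\ell)^{\ell-1}$. The measure
\[
\mu_i=\delta_{x_i}-\sum_{j=1}^{\ell}w_{ij}\delta_{u_{ij}}
\]
annihilates polynomials of degree less than $\ell$. By Taylor's theorem, its Fourier transform satisfies $|\hat\mu_i(\omega)|\lesssim\min\{1,|h\omega|^\ell\}$. Put $\CalI(\mu)=\int|\hat\mu(\omega)|^2|\omega|^{-2s}d\omega$. Since $\ell>s>1/2$, we get $\CalI(\mu_i)\lesssim h^{2s-1}$.

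For a real unit vector $a$, the number $a^\T E_da$ is the least mean squared error in predicting $\sum_ia_i\CalG_d(x_i)$ from $\CalG_d(U_d)$. Predicting with the weights $w_{ij}$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
a^\T E_da\le\int\Big|\sum_ia_i\hat\mu_i\Big|^2p_d\,d\omega\lesssim\CalI\Big(\sum_ia_i\mu_i\Big)\le n\sum_ia_i^2\,\CalI(\mu_i)\lesssim nh^{2s-1}.
\end{equation}
This proves the first assertion.

For the second, the vanishing moments make $\mu_i$ the $\ell$-th distributional derivative of a bounded function $\psi_i$ supported in $J_i$. If $\psi$ is a linear combination of the $\psi_i$, Plancherel's theorem gives
\[
\CalI(\psi^{(\ell)})=c_s\int_0^\infty\!\!\int_\Real\frac{|\psi(x+y)-2\psi(x)+\psi(x-y)|^2}{y^{1+2(\ell-s)}}\,dx\,dy ,
\]
where $0<c_s<\infty$ because $0<\ell-s\le1$. Each real number lies in at most $6\ell N$ of the intervals $J_i$. So at each $(x,y)$, at most $18\ell N$ of the $\psi_i$ have a nonzero second difference. Applying Cauchy--Schwarz under this integral replaces the factor $n$ in \eqref{eq:cs} by $18\ell N$.
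\end{proof}

\section{Convergence Rate of Kernel Multigrid}\label{app:kmg}

\subsection{Smoothing Property}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $e'=\CalS e$, and put $r_d=\sum_{j\le d}e'_j+\sum_{j>d}e_j$ for $0\le d\le D$. The $d$-th update of the sweep reads $\lambda^{-1}K_d^{-1}e'_d+r_d=0$, which is the claimed identity. It also says that this update minimizes the energy norm over the $d$-th block. Hence
\[
\|r_d\|\le\big\|[e'_1;\dots;e'_d;e_{d+1};\dots;e_D]\big\|_A\le\|e\|_A .
\]
Finally, $(I+\lambda K_d)r_d=r_d-e'_d=r_{d-1}-e_d$, so $\|r_d\|\le\|r_{d-1}\|+\|e_d\|$. As $r_0=\sum_je_j$, we get $\|r_d\|\le2\sum_j\|e_j\|\le2\sqrt D\,\|e\|$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:kmg} and Corollary~\ref{cor}}

Put $\eta=\lambda\sum_d\|E_d\|$ and $q=\sqrt{\eta+\eta^2}$. Given $e$, take the $r_d$ from Lemma~\ref{lem:smooth}, let $\rho=\max_{1\le d\le D}\|r_d\|$, and define $g_d=-\lambda E_dr_d$. The vector $\CalS e-g$ has blocks $-\lambda Q_dr_d$, so it lies in $V$. Together with \eqref{eq:idem}, this gives
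\begin{equation}\label{eq:key}
\CalT\CalS e=\CalT g,\qquad \|g\|\le\sum_d\|g_d\|\le\eta\rho,\qquad
\|g\|_A^2=\lambda\sum_dr_d^\T E_dr_d+\Big\|\sum_dg_d\Big\|^2\le q^2\rho^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:kmg}]
The projection $g-\CalT g$ lies in $V$ and has energy norm at most $\|g\|_A$. By \eqref{eq:kappa}, \eqref{eq:key} and Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:l2}
\|\CalT\CalS e\|\le\|g\|+\frac{\|g\|_A}{\sqrt{\kappa_n}}\le\frac{2q\rho}{\sqrt{\kappa_n}}\le4q\sqrt{\frac D{\kappa_n}}\;\|e\| .
\end{equation}
We now compare this factor with \eqref{eq:cond}. Testing the second line of \eqref{eq:kappa} on $[\one;-\one;0;\dots;0]$ and using Proposition~\ref{prop:kernel}(a) gives $\lambda\kappa_m\le\beta/m\le2\beta h$. Take $C^*=8\sqrt{\beta C_0}$. By Lemma~\ref{lem:approx} and the first term of \eqref{eq:cond},
\[
\frac{32D\eta}{\kappa_n}\le\frac{32C_0D^2\lambda nh^{2s-1}}{\kappa_n}\le\frac{(C^*)^2D^2nh^{2s}}{\kappa_n\kappa_m}\le(1-\delta)^2 .
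\]
In particular $\eta\le1$, so $q^2\le2\eta$. Then \eqref{eq:l2} gives $\|\CalT\CalS e\|\le(1-\delta)\|e\|$, and the theorem follows by iteration.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Lemma~\ref{lem:approx} applies with $h=1/m$ and $N=4n/m$. Thus $\eta\le4C_0D\lambda nm^{-2s}\le1/2$ and $q^2\le3/4$. By \eqref{eq:key} and Lemma~\ref{lem:smooth},
\[
\|\CalT\CalS e\|_A\le\|g\|_A\le q\min\big\{\|e\|_A,\ 2\sqrt D\,\|e\|\big\}.
\]
Iterating gives $\|e^{(t)}\|_A\le q^t\min\{\|e^{(0)}\|_A,\,2\sqrt D\|e^{(0)}\|\}$ for $t\ge1$. Finally, $\|e^{(t)}\|\le\sqrt{k_0\lambda n}\,\|e^{(t)}\|_A$ by \eqref{eq:basic}.
\end{proof}

\end{document}
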